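# How Many Directions Does a Truncated Diffusion Sampler Need for Non-Gaussian Data? Matching Bounds and a Transition at β = 1

Claude

*Autonomous unpublished manuscript*

## Abstract

A truncated diffusion sampler runs the diffusion in $K$ directions and outputs noise in the others. For Gaussian data with covariance eigenvalues proportional to $i^{-\beta}$, Karimian, Mohades and Lederer showed that total-variation accuracy $\varepsilon$ takes $K\asymp k(k/\varepsilon^2)^{1/(2\beta-1)}$ principal directions, where $k$ counts the directions above the noise level. They left the non-Gaussian case open. We determine the worst-case count over sub-Gaussian data for every $\beta>1/2$, and over log-concave data for every such $\beta\ne1$. For $\beta<1$ the Gaussian count is correct for every law in these classes. For $\beta>1$ it is polynomially too small, and the answer is $k(k/\varepsilon^2)^{1/\beta}$. The worst case is attained by Gaussian mixtures. Unless $\varepsilon$ is exponentially small in $k$, neither another subspace nor another Gaussian filling improves it.

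## 1 Introduction

Running a diffusion model in a subspace lowers the cost of each step (Jing et al., 2022). The price is an error in the omitted directions, which training cannot reduce. Karimian, Mohades and Lederer (2026), henceforth KML, computed this error for Gaussian data. It is of the order of the Euclidean norm of the omitted Wiener gains, and under a power law it fixes the number of directions to keep.

Gaussian principal components are independent. In general they are only uncorrelated, so a discarded coordinate may be partly predictable from the retained ones. KML ask for lower bounds beyond Gaussian data that account for this dependence and for the choice of residual law. We find the worst-case cost of dependence, and show that it exceeds the Gaussian cost throughout their main range $\beta>1$. With $R=k/\varepsilon^2$, the required numbers of principal directions have the following orders.

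| Data | $1/2<\beta<1$ | $\beta=1$ | $\beta>1$ |
|---|---|---|---|
| Gaussian (KML) | $kR^{1/(2\beta-1)}$ | $kR$ | $kR^{1/(2\beta-1)}$ |
| Sub-Gaussian, worst case | $kR^{1/(2\beta-1)}$ | $kR\log R$ | $kR^{1/\beta}$ |
| Log-concave, worst case | $kR^{1/(2\beta-1)}$ | between $kR$ and $kR\log R$ | $kR^{1/\beta}$ |

**Contributions.**

- **The cost of truncation.** The Gaussian lower bound holds for every law of bounded kurtosis and every retained subspace. For sub-Gaussian and log-concave data, the upper bound needs one additional spectral term (Theorem 1), and this term is attained (Theorem 2).
- **The number of directions.** These bounds give the table above (Theorem 3). For $\beta>1$, any fixed multiple of the Gaussian count can leave a constant error (Corollary 1).
- **Steps and samples.** For $\beta>1$, $O(R\log R)$ exact-score steps suffice. For sub-Gaussian data the subspace can be learned from $O(K)$ samples, with no eigengap (Propositions 1 and 2).

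**Related work.** KML is the closest work. Its lower bound rests on the Gaussian comparison of Devroye et al. (2018), and its bound for general data leaves the dependence term unevaluated. Wu et al. (2025) study the choice of latent dimension for Gaussian data.

Bounding the error of a Gaussian complement by a score energy is the idea of certified dimension reduction (Zahm et al., 2022). Bounding a conditional mean by mutual information follows Russo and Zou (2016). For log-concave laws we adapt the log-determinant computation of Klartag and Lehec (2026), which relies on work of Chen and Klartag (2026) and Letwin (2026). Our additions are a summation of these estimates along the spectrum and the lower bounds that show it is sharp. The step count uses a known information-theoretic argument (Reeves and Pfister, 2025; Aghapour and Bayraktar, 2026).

**Organisation.** Section 2 fixes the model and Section 3 states the main results. Section 4 counts sampling steps, Section 5 gives two extensions, and Section 6 concludes. All proofs are in the appendices.

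## 2 Problem Setup and Samplers

### 2.1 Data model

Let $X\sim q$ be centered in $\mathbb R^d$, with covariance $C$ and eigenvalues $\sigma_1^2\ge\dots\ge\sigma_d^2>0$. Coordinates refer to an eigenbasis $e_1,\dots,e_d$. As in KML, the target at resolution $\eta$ is the law $q^\eta$ of $Y=X+\eta Z$, where $Z$ is an independent standard Gaussian vector. Put $x_i=\sigma_i^2/\eta^2$.

**Assumption 1 (Power-law envelope).** For some $\beta>1/2$, we have $c_{\rm sp}i^{-\beta}\le\sigma_i^2\le C_{\rm sp}i^{-\beta}$ for all $i$. Moreover $k:=\lfloor(C_{\rm sp}/\eta^2)^{1/\beta}\rfloor\ge1$.

Under this assumption $x_i\asymp(k/i)^\beta$, and $x_i<1$ for $i>k$. Unless stated otherwise, constants depend only on $\beta$ and $c_{\rm sp}/C_{\rm sp}$.

The law $q$ is *$L$-sub-Gaussian* if $\mathbb Ee^{\langle v,X\rangle}\le e^{L\langle v,Cv\rangle/2}$ for all $v$. This covers every mixture of centered Gaussians whose component covariances are at most $LC$. We call $q$ *$L$-regular* if it is $L$-sub-Gaussian, or if it is log-concave and $L\ge5$. Its kurtosis is
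$$\kappa=\sup_{v\ne0}\mathbb E\langle v,X\rangle^4/\langle v,Cv\rangle^2 .$$
We have $\kappa\le16L^2$ for $L$-sub-Gaussian laws and $\kappa\le9$ for log-concave laws.

### 2.2 Truncated samplers

**Definition 1.** A *truncated sampler with $K$ directions* is a law $p\otimes\mathcal N(0,\eta^2I_{S^\perp})$, where $\dim S=K$ and $p$ is any law on $S$. It is *principal* if $S=\mathrm{span}(e_1,\dots,e_K)$. The *ideal* sampler $\widetilde q_S$ takes $p=\mathrm{Law}(P_SY)$, and we write $\widetilde q_K$ in the principal case.

**Definition 2.** A *Gaussian-filled sampler with $K$ directions* is the law of $V+\xi$. Here $V$ lies in a subspace of dimension at most $K$, and $\xi$ is an independent Gaussian vector with arbitrary mean and covariance.

The lower bounds of KML concern principal samplers. Definition 2 contains Definition 1 and is much wider: on Gaussian data it achieves zero error with $K=0$.

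## 3 Sharp Bounds on Truncation of Non-Gaussian Data

For $1\le K<d$, define
$$\ell_n=\sum_{i\le n}\log(1+x_i),\qquad T_K^2=\sum_{i>K}x_i^2,\qquad D_K^2=x_{K+1}\,\ell_K .$$
The tail term $T_K$ is the Gaussian cost. The dependence term $D_K$ is new.

### 3.1 The cost of truncation

The first theorem makes no assumption on the spectrum.

**Theorem 1 (Cost of truncation).**

(a) For every $q$, every truncated sampler $\widetilde p$ with $K$ directions satisfies
$$\mathrm{TV}(\widetilde p,q^\eta)\ge\tfrac1{21}\min\{T_K,1/\kappa\}.$$

(b) If $q$ is $L$-regular, then $\mathrm{KL}(q^\eta\|\widetilde q_K)\le\frac L2(T_K^2+D_K^2)$. Hence
$$\mathrm{TV}(\widetilde q_K,q^\eta)\le\tfrac12\sqrt{L(T_K^2+D_K^2)} .$$

(c) If $\mathbb E[X_i\mid X_1,\dots,X_{i-1}]=0$ for all $i>K$, then $\mathrm{KL}(q^\eta\|\widetilde q_K)\le\frac\kappa4T_K^2$.

For Gaussian data, (a) and (c) recover the order found by KML, and (a) improves their constant $1/100$ to $1/63$. The same two parts extend their count to other laws of bounded kurtosis, including Gaussian scale mixtures and laws with independent principal components.

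In general $D_K$ cannot be removed. Call $q$ a *balanced mixture* if it has covariance $C$ and is a finite mixture of centered Gaussians with covariances between $\frac12C$ and $\frac32C$. Such a law is $\frac32$-sub-Gaussian.

**Theorem 2 (The dependence term is attained).** Let Assumption 1 hold and let $2k\le K\le d/5$.

(a) There is a balanced mixture $q$ with two components such that
$$\mathrm{TV}(\widetilde p,q^\eta)\gtrsim\min\{1,D_K\}\tag{1}$$
for every law $\widetilde p$ under which the first $K$ coordinates are independent of the rest.

(b) If $\beta>1$, the same conclusion holds for a centered law with covariance $C$ that is both log-concave and $2$-sub-Gaussian.

(c) There is $c_0>0$ such that, if $\log K\le c_0k$, a balanced mixture with $8K$ components satisfies (1) for every Gaussian-filled sampler with $K$ directions.

Parts (a) and (b) apply even when the discarded block is drawn independently from its exact marginal. In the mixtures, the strong coordinates carry information about the component, and the component determines how retained and discarded coordinates correlate. These correlations cancel on average, so the covariance does not show them.

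### 3.2 How many directions are needed

Put $R=k/\varepsilon^2$ and
$$K_{\rm G}=kR^{1/(2\beta-1)},\qquad
K_\star=\begin{cases}kR^{1/(2\beta-1)},&1/2<\beta<1,\\ kR\log R,&\beta=1,\\ kR^{1/\beta},&\beta>1.\end{cases}$$
The quantity $K_{\rm G}\asymp(C_{\rm sp}/(\eta^2\varepsilon))^{2/(2\beta-1)}$ is the count of KML.

**Theorem 3 (Number of retained directions).** Let Assumption 1 hold and let $\varepsilon\le1/2$. There are positive constants $c_1,c_2,\varepsilon_0$, and a constant $M$ depending also on $L$, with the following properties.

(a) *Sufficiency.* If $q$ is $L$-regular and $MK_\star\le K<d$, then $\mathrm{TV}(\widetilde q_K,q^\eta)\le\varepsilon$.

(b) *Necessity for every law.* If $\varepsilon<1/(21\kappa)$ and some truncated sampler with $1\le K\le d/2$ directions has error at most $\varepsilon$, then $K\gtrsim K_{\rm G}$.

(c) *Necessity in the worst case.* Let $\varepsilon\le\varepsilon_0$ and $d\ge5K_\star$. For some two-component balanced mixture, every principal sampler with $K\le c_1K_\star$ has error greater than $\varepsilon$. If $\beta\neq1$, the same holds for some log-concave law with covariance $C$.

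(d) *Other subspaces and fillings.* Suppose also that $\varepsilon\ge e^{-c_2k}$. For some balanced mixture, every Gaussian-filled sampler with $K\le c_1K_\star$ has error greater than $\varepsilon$.

For example, at $\beta=2$ the count rises from $k^{4/3}\varepsilon^{-2/3}$ to $k^{3/2}\varepsilon^{-1}$. The transition occurs because $\ell_K\asymp Kx_{K+1}$ when $\beta<1$, which makes $D_K$ comparable to $T_K$. When $\beta>1$, the leading directions dominate and $\ell_K\asymp k$, which is much larger than $Kx_{K+1}$ once $K\gg k$.

**Corollary 1 (The Gaussian count is not enough).** Fix $\beta>1$, $\varepsilon\le1/2$ and $A\ge1$. Let $K=\lceil AK_{\rm G}\rceil\le d/5$. For all sufficiently large $k$, there is a balanced mixture on which every Gaussian-filled sampler with $K$ directions has error at least $c$. The constant $c>0$ does not depend on $\varepsilon$ or $A$.

## 4 Sampling Complexity

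The additional directions do not require additional steps.

**Proposition 1 (End-to-end complexity).** Let Assumption 1 hold with $\beta>1$, let $q$ be $L$-regular, and let $\varepsilon\le1/2$. Choose $K$ by Theorem 3(a) for accuracy $\varepsilon/2$. With exact scores on the retained coordinates, an Euler scheme with $N\lesssim R\log R$ steps gives a principal sampler with error at most $\varepsilon$.

At fixed resolution this is $\widetilde O(\varepsilon^{-2})$. KML obtain $\widetilde O(\varepsilon^{-4\beta/(2\beta-1)})$ for Gaussian data with a different discretisation. We do not claim that our step count is optimal.

## 5 Extensions

**Estimated principal components.** The upper bound needs only small variance outside the retained subspace. Individual eigenvectors need not be recovered.

**Proposition 2.** Let Assumption 1 hold with $\beta>1$, let $q$ be $L$-sub-Gaussian, and let $2k\le K<d$ and $t\ge1$. Let $\widehat S$ be the top-$K$ eigenspace of the empirical second-moment matrix of $n\ge M'(K+t)$ independent samples, where $M'$ depends also on $L$. With probability at least $1-e^{-t}$,
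$$\mathrm{KL}(q^\eta\|\widetilde q_{\widehat S})\lesssim LD_K^2 .$$

Thus Theorem 3(a) holds for $\widehat S$ with a larger $M$. For comparison, the sufficient sample size in KML grows like $dK^{2\beta+3}\varepsilon^{-2}$ at fixed resolution.

**Data with second moments only.** Without a regularity assumption the exponent changes again.

**Proposition 3.** Every $q$ satisfies $\mathrm{KL}(q^\eta\|\widetilde q_K)\le\frac12\sum_{i>K}x_i$. Under the hypotheses of Theorem 2(c), there is a centered law with covariance $C$ on which every Gaussian-filled sampler with $K$ directions has error $\gtrsim\min\{1,\sqrt{Kx_{K+1}}\}$.

For $\beta>1$ these bounds match. In the range $\log K\le c_0k$ they give the count $kR^{1/(\beta-1)}$.

## 6 Discussion and Conclusion

**Choosing the cut.** A rule based on the covariance alone should budget for $T_K^2+D_K^2$. Both terms can be computed before training. The second can be dropped when the discarded components are conditionally centered, as in Theorem 1(c).

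**Scope and limitations.** The count $K_\star$ is a worst case, and the hard law depends on $\eta$ and $\varepsilon$. An individual regular law may need as few as order $K_{\rm G}$ directions. Theorem 2(c) does not cover nonlinear decoders.

**Further directions.** We do not know whether log-concave data need the logarithm at $\beta=1$. We also leave open whether non-principal subspaces help for log-concave data, or for mixtures when $\varepsilon<e^{-c_2k}$.

## Appendix A. Proof of Theorem 1

In all proofs we rescale so that $\eta=1$ and $C=\mathrm{diag}(x_i)$.

### A.1 Gaussian-channel estimates

Let $P$ be an orthogonal projection of rank $n$, let $(f_i)$ be an orthonormal basis of its range, and let $B_t$ be an independent Brownian motion in that range. Put $\theta_t=tPX+B_t$, so that $(X,\theta_1)$ has the law of $(X,PY)$. Let $m_t$ and $A_t$ be the conditional mean and covariance of $X$ given $\theta_t$.

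The I-MMSE identity (Guo et al., 2005), Gaussian maximum entropy and eigenvalue interlacing give
$$\int_0^1\mathbb E\operatorname{tr}(PA_t)\,dt=2\,\mathrm I(X;PY)\le\log\det(I+PCP)\le\ell_n.\tag{2}$$
The process $\bar B_t=\theta_t-\int_0^tPm_s\,ds$ is a Brownian motion. The standard filtering equations are
$$dm_t=A_t\,d\bar B_t,\qquad dA_t=\sum_iH_{i,t}\langle f_i,d\bar B_t\rangle-A_tPA_t\,dt,\tag{3}$$
where $H_{i,t}=\mathbb E[\langle X-m_t,f_i\rangle(X-m_t)(X-m_t)^\top\mid\theta_t]$. We use the first under a finite fourth moment and the second only for log-concave laws.

**Lemma 1.** Let $\xi$ be a real variable of finite variance and $G$ an independent standard normal. Then
$$\mathrm{KL}(\xi+G\,\|\,G)\le\tfrac12\mathbb E\big(\mathbb E[\xi\mid\xi+G]\big)^2.$$
If $\mathbb E\xi=0$, the divergence is also at most $\frac14\mathbb E\xi^4$.

*Proof.* The divergence equals $\frac12\mathbb E\xi^2-\mathrm I(\xi;\xi+G)$. By the I-MMSE identity this is $\frac12\int_0^1\mathbb Em_t^2\,dt$. Since $m_t$ is a martingale, $\mathbb Em_t^2\le\mathbb Em_1^2$. If $\mathbb E\xi=0$, then (3) and Jensen's inequality give $\mathbb Em_t^2=\int_0^t\mathbb EA_s^2\,ds\le t\,\mathbb E\xi^4$. ∎

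**Lemma 2.** If $q$ is $L$-regular and $P$ has rank $n$, then $\mathbb E\big|C^{-1/2}\mathbb E[X\mid PY]\big|^2\le L\ell_n$.

*Proof.* Suppose $q$ is $L$-sub-Gaussian. For a law $\nu$ with mean $m$, the Donsker–Varadhan inequality gives $\langle v,m\rangle\le\mathrm{KL}(\nu\|q)+\frac L2\langle v,Cv\rangle$. Optimising over $v$ yields $|C^{-1/2}m|^2\le2L\,\mathrm{KL}(\nu\|q)$. Apply this to the posterior, average, and use (2).

Suppose $q$ is log-concave. We follow Klartag and Lehec (2026), with the projection $P$ inserted. Letwin (2026, Theorem 1.2) states that
$$\operatorname{Var}\langle Q\xi,\xi\rangle\le8\|Q\|_F^2$$
for every isotropic log-concave $\xi$ and symmetric $Q$. Each posterior is log-concave with $A_t\succ0$. Take $\xi=A_t^{-1/2}(X-m_t)$ and $Q_i=A_t^{-1/2}H_{i,t}A_t^{-1/2}$. By Cauchy–Schwarz,
$$\|Q_i\|_F^2=\mathbb E\big[\langle X-m_t,f_i\rangle\langle Q_i\xi,\xi\rangle\mid\theta_t\big]\le\sqrt{8\langle A_tf_i,f_i\rangle}\,\|Q_i\|_F .$$
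Hence $\sum_i\|Q_i\|_F^2\le8\operatorname{tr}(PA_t)$. Itô's formula gives
$$d\log\det A_t=\sum_i\operatorname{tr}(Q_i)\langle f_i,d\bar B_t\rangle-\Big(\operatorname{tr}(PA_t)+\tfrac12\sum_i\|Q_i\|_F^2\Big)dt .$$
The stochastic integral is a martingale, because $\mathbb E\sum_i(\operatorname{tr}Q_i)^2\le8d\operatorname{tr}C$. So (2) gives $-\mathbb E\log\det(C^{-1}A_1)\le5\ell_n$. Finally, $\log s\le s-1$ implies
$$\mathbb E|C^{-1/2}m_1|^2=d-\mathbb E\operatorname{tr}(C^{-1}A_1)\le-\mathbb E\log\det(C^{-1}A_1)\le5\ell_n.\qquad∎$$

### A.2 The lower bound

Fix any $S$ of dimension $K$. Choose an orthonormal basis $w_1,\dots,w_{d-K}$ of $S^\perp$ such that the variables $W_j=\langle X,w_j\rangle$ are uncorrelated, with variances $y_1\ge y_2\ge\cdots$. Interlacing gives
$$x_{K+j}\le y_j\le x_j.\tag{4}$$

Put $b=\|y\|_2\ge T_K$, $s=\min\{b,1/\kappa\}$ and $\alpha_j=sy_j/b^2$. Then $\|\alpha\|_2\le1$ and $\sum_j\alpha_jy_j=s$. Consider the test function
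$$f(z)=\exp\Big(\frac{\mathrm i}2\sum_j\alpha_j\langle z,w_j\rangle^2\Big).$$
Under the sampler its mean is $\Phi=\prod_j(1-\mathrm i\alpha_j)^{-1/2}$, and $|\Phi|\ge e^{-1/4}$. Integrating out $Z$ shows that under $q^\eta$ its mean is $\Phi\,\mathbb Ee^\zeta$, where
$$\zeta=\frac12\sum_j\frac{\mathrm i\alpha_j}{1-\mathrm i\alpha_j}W_j^2 .$$

We have $\operatorname{Re}\zeta\le0$, so $|e^\zeta-1-\zeta|\le|\zeta|^2/2$. Also
$$\operatorname{Im}\mathbb E\zeta=\frac12\sum_j\frac{\alpha_jy_j}{1+\alpha_j^2}\ge\frac s4,$$
and Minkowski's inequality gives $\mathbb E|\zeta|^2\le\kappa s^2/4$. Therefore $|\mathbb Ee^\zeta-1|\ge s/4-\kappa s^2/8\ge s/8$. Since $|f|=1$, the total variation is at least $e^{-1/4}s/16\ge s/21$. This proves (a).

### A.3 The upper bounds

Keep $S$ general. Let $P_j$ project onto $S\oplus\mathrm{span}(w_1,\dots,w_j)$, and put
$$a_j=\mathbb E\big(\mathbb E[W_j\mid P_jY]\big)^2/y_j\in[0,1].$$
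The chain rule and Lemma 1, applied conditionally on $P_{j-1}Y$, give
$$\mathrm{KL}(q^\eta\|\widetilde q_S)=\sum_j\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(\langle Y,w_j\rangle\mid P_{j-1}Y)\,\big\|\,\mathcal N(0,1)\big)\le\frac12\sum_jy_ja_j.\tag{5}$$

The vectors $C^{1/2}w_j/\sqrt{y_j}$ are orthonormal. By Jensen's inequality, Bessel's inequality and Lemma 2,
$$\sum_{j\le n}a_j\le\mathbb E\big|C^{-1/2}\mathbb E[X\mid P_nY]\big|^2\le L\ell_{K+n}\qquad\text{for every }n.$$
Set $y_{d-K+1}=0$ and sum by parts twice:
$$\sum_jy_ja_j\le L\sum_n(y_n-y_{n+1})\ell_{K+n}=L\Big(y_1\ell_K+\sum_jy_j\log(1+x_{K+j})\Big).$$
Consequently
$$\mathrm{KL}(q^\eta\|\widetilde q_S)\le\frac L2\Big(y_1\ell_K+\sum_jy_jx_{K+j}\Big).\tag{6}$$
For the principal subspace $y_j=x_{K+j}$, so (6) and Pinsker's inequality prove (b).

For (c), convexity of the divergence bounds the term of (5) for coordinate $i$ by
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_i\mid X_1,\dots,X_{i-1})\,\|\,\mathcal N(0,1)\big).$$
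By Lemma 1 this is at most $\frac14\mathbb EX_i^4\le\frac\kappa4x_i^2$. ∎

## Appendix B. Proofs of Theorems 2 and 3

### B.1 Spectral sums and product laws

Let $2k\le K<d$ and $u=K/k$. Since $\sum_{i\le k}\log(k/i)\le k$, we have $\ell_k\asymp k$. Also
$$\ell_K-\ell_k\asymp\sum_{k<i\le K}x_i\asymp k\int_1^ut^{-\beta}dt\gtrsim k .$$
Hence
$$D_K^2\asymp x_{K+1}\sum_{k<i\le K}x_i\asymp k\,h(u),\qquad
h(u)=\begin{cases}u^{1-2\beta},&\beta<1,\\ u^{-1}\log u,&\beta=1,\\ u^{-\beta},&\beta>1.\end{cases}\tag{7}$$
An integral comparison gives
$$T_K^2+Kx_{K+1}^2\lesssim ku^{1-2\beta}\lesssim D_K^2.\tag{8}$$
For any $1\le K\le d/2$, the terms with $K<i\le2K$ give
$$T_K^2\gtrsim k(K/k)^{1-2\beta}.\tag{9}$$

We also use a standard fact. If a law $\nu$ has marginals $\nu_1,\nu_2$ and $\pi$ is any product law, then
$$\mathrm{TV}(\nu,\nu_1\otimes\nu_2)\le3\,\mathrm{TV}(\nu,\pi).\tag{10}$$
Indeed, each marginal of $\pi$ is within $\mathrm{TV}(\nu,\pi)$ of the corresponding marginal of $\nu$.

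### B.2 Proof of Theorem 2(a) and (c)

*Construction.* Let $n=4K$ and define the index sets
$$\mathsf H=\{1,\dots,k\},\qquad\mathsf A=\{k+1,\dots,K\},\qquad\mathsf B=\{K+1,\dots,5K\}.$$
Let $\pi_j(i)$ be the element of $\mathsf B$ congruent to $i+j$ modulo $n$. The label $\lambda=(J,\tau)$ is uniform on $\mathcal J\times\{\pm1\}$, where $\mathcal J=\{0\}$ for (a) and $\mathcal J=\mathbb Z_n$ for (c). Fix words $\omega_j\in\{\pm1\}^k$, arbitrary for (a) and chosen below for (c).

Given the label, $X$ is a centered Gaussian vector with
$$\operatorname{Var}X_i=x_i\big(1+\tfrac12\tau\omega_{J,i}\big)\quad(i\in\mathsf H),\qquad\operatorname{Var}X_i=x_i\quad(i\notin\mathsf H),$$
$$\operatorname{Cov}(X_i,X_{\pi_J(i)})=\tfrac\tau2\sqrt{x_ix_{\pi_J(i)}}\quad(i\in\mathsf A),$$
and all other covariances zero. After whitening by $C$, the eigenvalues lie in $\{\frac12,1,\frac32\}$. Averaging over $\tau$ gives covariance $C$, so the mixture is balanced.

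Given $\lambda$, the block $Y_{\mathsf H}$ is independent of $(Y_{\mathsf A},Y_{\mathsf B})$. The law of $Y_{\mathsf A}$ does not depend on $\lambda$. Given $(\lambda,Y_{\mathsf A})$,
$$Y_{\mathsf B}\sim\mathcal N(\tau\mu_J,\Sigma_J),\qquad\mu_j=\sum_{i\in\mathsf A}\frac{\sqrt{x_ix_{\pi_j(i)}}}{2(1+x_i)}\,Y_i\,e_{\pi_j(i)},\qquad I\preceq\Sigma_j\preceq2I .$$
The coefficients of $\mu_j$ are independent centered Gaussians, with variances $\asymp x_ix_{K+1}$. By (7), uniformly in $j$,
$$\mathbb E|\mu_j|^2\asymp D_K^2,\qquad\mathbb E|\mu_j|^4\lesssim D_K^4.\tag{11}$$

*Reduction to independence.* We find a subspace $E\subset\mathbb R^{\mathsf B}$ such that, for $\widetilde Y\sim\widetilde p$, the projection $P_E\widetilde Y$ is independent of $\widetilde Y_{1:K}$.

For (a), take $E=\mathbb R^{\mathsf B}$. For (c), write $\widetilde Y=V+\xi$ with $V\in S$ and $\operatorname{Cov}\xi=\Gamma$. Take
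$$E=\{v\in\mathbb R^{\mathsf B}:\ v\perp S,\ v\perp\Gamma e_i\text{ for all }i\le K\}.$$
Then $\dim E\ge n/2$. Moreover $P_E\widetilde Y=P_E\xi$ is uncorrelated with $\xi_{1:K}$, hence independent of $(V,\xi_{1:K})$.

In case (c), $\pi_J(i)$ is uniform on $\mathsf B$, so $\mathbb E|P_Ee_{\pi_J(i)}|^2=\dim E/n\ge\frac12$. In both cases, therefore,
$$\mathbb E|P_E\mu_J|^2\gtrsim D_K^2.\tag{12}$$

*The test.* For $\lambda'=(j',\tau')$, let
$$f_{\lambda'}=\tau'\operatorname{sign}\langle P_E\mu_{j'},Y_{\mathsf B}\rangle,\qquad F(\lambda,\lambda')=\mathbb E[f_{\lambda'}\mid\lambda],$$
with $\operatorname{sign}0=0$. Let $\widehat\lambda$ be the maximum-likelihood estimate of $\lambda$ from $Y_{\mathsf H}$.

The statistic $f_{\widehat\lambda}$ is a function of $(Y_{1:K},P_EY)$ and is odd in $P_EY$. The law of $P_EY$ is symmetric, so the statistic has mean zero under the product of the two marginals. By conditional independence, its true mean is $\mathbb EF(\lambda,\widehat\lambda)$. Data processing and (10) give
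$$6\,\mathrm{TV}(\widetilde p,q^\eta)\ge\mathbb EF(\lambda,\widehat\lambda).\tag{13}$$

Let $\psi(z)=\mathbb E\operatorname{sign}(z+G)$ with $G$ standard normal. This function is odd and increasing, and $\psi(z)\asymp\min\{1,z\}$ for $z\ge0$. For $v\ne0$,
$$\mathbb E[\operatorname{sign}\langle v,Y_{\mathsf B}\rangle\mid\lambda,Y_{\mathsf A}]=\psi\Big(\tau\langle v,\mu_J\rangle\big/\sqrt{\langle v,\Sigma_Jv\rangle}\Big).$$
Write $\Delta=\min\{1,D_K\}$. Using (11) for the first bound below, and (11), (12) and the Paley–Zygmund inequality for the second, we obtain
$$\max_{\lambda,\lambda'}|F(\lambda,\lambda')|\lesssim\Delta,\qquad\mathbb EF(\lambda,\lambda)\ge\mathbb E\,\psi\big(|P_E\mu_J|/\sqrt2\big)\gtrsim\Delta.\tag{14}$$

*Part (a).* Here $F(\tau,\tau')=\tau\tau'F(1,1)$. So the right side of (13) equals $F(1,1)\,\mathbb E[\tau\widehat\tau]$. The last factor is the total variation between the two conditional laws of $Y_{\mathsf H}$. It is $\gtrsim1$, because the variance ratio $(1+3x_1/2)/(1+x_1/2)$ of the first coordinate is bounded away from one. Now (14) proves (1).

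*Part (c).* Since $K\ge2$, the hypothesis gives $k\ge(\log2)/c_0$ and $n^2\le K^6\le e^{6c_0k}$. Draw the words $\omega_j$ independently and uniformly. By Hoeffding's inequality, the probability that some distinct pair has $|\langle\omega_j,\omega_{j'}\rangle|>k/2$ is at most $n^2e^{-k/8}$. This is below one for small $c_0$. We can therefore fix the words so that the $2n$ vectors $\tau\omega_j$ differ pairwise in at least $k/4$ positions.

For $i\le k$ we have $x_i\gtrsim1$. In each differing position, the two laws of $Y_i$ thus have Bhattacharyya coefficient at most a constant $\rho<1$. The coefficient is multiplicative over coordinates and bounds the pairwise error of maximum likelihood. Hence
$$\mathbb P(\widehat\lambda\ne\lambda)\le2n\rho^{k/4}\le e^{6c_0k}\rho^{k/4}.$$
This tends to zero as $c_0\to0$, uniformly over $k\ge(\log2)/c_0$. For small $c_0$, (14) gives
$$\mathbb EF(\lambda,\widehat\lambda)\ge\mathbb EF(\lambda,\lambda)-2\,\mathbb P(\widehat\lambda\ne\lambda)\max|F|\gtrsim\Delta .$$
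Together with (13), this proves (1). ∎

### B.3 Proof of Theorem 2(b)

Let $\varphi$ be the standard normal density, and define
$$g(u,w)=(\cos u-e^{-1/2})\sin w,\qquad r(u,w)=\varphi(u)\varphi(w)\big(1+\tfrac18g(u,w)\big).$$
Both factors of $g$ have Gaussian mean zero, and the first is even. So $r$ is a density with uncorrelated standard normal marginals. Since $|g|\le2$ and $\|\nabla^2g\|_{\rm op}\le3$,
$$\nabla^2\log(1+g/8)\preceq\frac{3/8}{3/4}I=\tfrac12I .$$
Hence $-\nabla^2\log r\succeq\frac12I$.

Let the pairs $(X_i/\sqrt{x_i},\,X_{K+i}/\sqrt{x_{K+i}})$, $i\le k$, be independent with density $r$. Let all other coordinates be independent $\mathcal N(0,x_i)$ variables. This law has covariance $C$ and is log-concave. It is $2$-sub-Gaussian by the Bakry–Émery criterion and Herbst's argument.

Fix $i\le k$ and put $s=\sqrt{x_{K+i}}\le1$. The statistic $\cos(Y_i/\sqrt{x_i})\sin Y_{K+i}$ has mean zero under the product of the marginals. Its true mean is
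$$\tfrac18\,e^{-1/(2x_i)-1/2}\operatorname{Var}(\cos G)\,\mathbb E[\sin G\sin(sG)],$$
and $\mathbb E[\sin G\sin(sG)]=e^{-(1+s^2)/2}\sinh s\ge s/e$. Each pair $(Y_i,Y_{K+i})$ is therefore at distance $\gtrsim\sqrt{x_{K+1}}$ from the product of its marginals.

Kontorovich (2024) proves that, for a universal $c>0$,
$$\mathrm{TV}(\otimes_i\nu_i,\otimes_i\nu_i')\ge c\min\Big\{1,\Big(\sum_i\mathrm{TV}(\nu_i,\nu'_i)^2\Big)^{1/2}\Big\}.$$
With data processing and (10), this gives $\mathrm{TV}(\widetilde p,q^\eta)\gtrsim\min\{1,\sqrt{kx_{K+1}}\}$. For $\beta>1$, (7) shows that $kx_{K+1}\asymp D_K^2$. ∎

### B.4 Proof of Theorem 3 and Corollary 1

Put $u_\star=K_\star/k$ and $\gamma=\min\{\beta,2\beta-1\}$. Note that $R\ge4$ and that $h$ decreases on $[3,\infty)$.

*Part (a).* For $M\ge3$, substitution gives $h(Mu_\star)\le M^{-\gamma}(2+\log M)/R$. By Theorem 1(b), (7) and (8), the squared error is $\lesssim LM^{-\gamma}(2+\log M)\varepsilon^2$. Take $M$ large.

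*Part (b).* Theorem 1(a) forces $T_K\le21\varepsilon$. Then (9) gives $K\gtrsim K_{\rm G}$.

*Part (c).* Let $c_1<1$ and $K_0=\lfloor c_1K_\star\rfloor$. If $\varepsilon_0$ is small in terms of $c_1$, then $K_0\ge3k$ and $c_1\log R\ge1$. Consequently
$$D_{K_0}^2\gtrsim k\,h(c_1u_\star)\ge c_1^{-\gamma}\varepsilon^2 .$$
Under a principal sampler with $K\le K_0$, the first $K_0$ coordinates are independent of the rest. Theorem 2(a) at $K_0$ gives error $\gtrsim\min\{1,c_1^{-\gamma/2}\varepsilon\}$. This exceeds $\varepsilon$ once $c_1$, and then $\varepsilon_0$, are small.

For a log-concave example with $\beta>1$, use Theorem 2(b) instead. For $\beta<1$, use $q=\mathcal N(0,C)$ and Theorem 1(a), since $T_{K_0}\gtrsim D_{K_0}$ by (7) and (9).

*Part (d).* We have $\log K_0\lesssim\log k+\log(1/\varepsilon)\le\log k+c_2k$. The range of $\varepsilon$ is empty unless $k\ge(\log2)/c_2$. For small $c_2$ it follows that $\log K_0\le c_0k$. Apply Theorem 2(c) as in part (c), with $c_1$ and $\varepsilon_0$ chosen small enough for all parts of that theorem.

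*Corollary 1.* For large $k$, we have $K\ge2k$ and $\log K\le c_0k$. By (7),
$$D_K^2\asymp A^{-\beta}\,k^{(\beta-1)/(2\beta-1)}\,\varepsilon^{2\beta/(2\beta-1)}\longrightarrow\infty .$$
Theorem 2(c) gives the claim. ∎

## Appendix C. Proofs for Sections 4 and 5

**Proof of Proposition 1.** Use Appendix A.1 with $P$ the principal projection. Then $d\theta_t=Pm_t\,dt+d\bar B_t$, with $\theta_0=0$ and $\theta_1\sim PY$. By Tweedie's formula, the drift is computed from the score of the noised retained coordinates. The function $v(t)=\mathbb E\operatorname{tr}(PA_t)$ is nonincreasing.

Run the Euler scheme on the grid
$$t_0=0,\qquad t_1=\min\Big\{1,\frac{\varepsilon^2}{2v(0)}\Big\},\qquad t_{j+1}=\min\{1,(1+\delta)t_j\},\qquad\delta=\frac{\varepsilon^2}{2\ell_K}.$$
By Girsanov's inequality and the martingale property of $m_t$, the divergence of the exact path law from the Euler path law is at most
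$$\frac12\sum_j\int_{t_j}^{t_{j+1}}\big(v(t_j)-v(t)\big)dt\le\frac{t_1v(0)}2+\frac\delta2\sum_{j\ge1}t_j\big(v(t_j)-v(t_{j+1})\big).$$
The last sum is at most $\int_0^1v\le\ell_K$, by summation by parts and (2). The divergence is thus at most $\varepsilon^2/2$, and the sampling error is at most $\varepsilon/2$. Adding the truncation error gives $\varepsilon$.

For $\beta>1$ we have $\ell_K\asymp k$ and $v(0)\lesssim k^\beta$. The grid therefore has $\lesssim R\log R$ points. ∎

**Proof of Proposition 2.** We use regularised whitening, as in Rudi et al. (2013), together with Koltchinskii and Lounici (2017, Theorem 9). The latter states that an $L$-sub-Gaussian vector with covariance $\Sigma$ and effective rank $r=\operatorname{tr}\Sigma/\|\Sigma\|$ satisfies
$$\|\widehat\Sigma-\Sigma\|\le c_L\|\Sigma\|\Big(\sqrt{(r+t)/n}+(r+t)/n\Big)$$
with probability at least $1-e^{-t}$.

Put $z=x_{K+1}$ and apply this to $(C+zI)^{-1/2}X$. Its covariance has norm in $[\frac12,1]$ and trace at most $K+\sum_{i>K}x_i/z\lesssim K$. For large $M'$ we obtain
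$$\tfrac12(C+zI)\preceq\widehat C+zI\preceq\tfrac32(C+zI).$$
The $(K+1)$-st eigenvalue of $\widehat C+zI$ is then at most $3z$. So every unit vector $w\perp\widehat S$ has $\langle w,Cw\rangle\le5z$.

Thus $y_1\le5x_{K+1}$ in (6). Use this bound for $j\le K$, and use $y_j\le x_j$ from (4) for $j>K$. The result is
$$\mathrm{KL}(q^\eta\|\widetilde q_{\widehat S})\le\tfrac L2\big(5D_K^2+5Kx_{K+1}^2+T_K^2\big),$$
and (8) finishes the proof. ∎

**Proof of Proposition 3.** The upper bound is (5) with $a_j\le1$.

For the lower bound, keep the labels and the block $X_{\mathsf H}$ from the proof of Theorem 2(c). Set $X_{\mathsf B}=\tau\mu_J$, where now $\mu_j=\sqrt{nx_{\pi_j(0)}}\,e_{\pi_j(0)}$. Let the remaining coordinates be independent $\mathcal N(0,x_i)$ variables. This law is centered with covariance $C$.

The conditional description in Appendix B.2 holds with $\Sigma_j=I$. Estimates (11) and (12) hold with $Kx_{K+1}$ in place of $D_K^2$. The rest of that proof applies unchanged. ∎
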